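# Detail-Free Posted Prices for Dynamic Populations: Every Equilibrium Is Nearly Efficient at Large Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated allocation of identical units, at most one per agent per period, to risk-neutral agents whose private preferences evolve through learning-by-doing. Values are nonnegative, private information is independent given a commonly observed shock, and agents neither observe nor communicate with one another during play. For a population that can only shrink, we construct an anonymous posted-price rule that collects no reports and is specified by the capacities and a price increment $\Delta$ alone. If every capacity is at least $k$, every equilibrium attains a fraction $\exp(-O(\log(2k)/\sqrt k))$ of first-best welfare, less $\Delta$. The bound is independent of the horizon, the number of agents, the size of their values and the law of their preferences. The rate is optimal up to the logarithm among protocols in which exit is the only message. We also give guarantees for boundedly many re-entries, and for unrestricted re-entry when a bound on values is known and bills can be withheld until the end.

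## I. INTRODUCTION

Many shared systems serve agents who discover what the service is worth only by using it, and who may leave at any time. The operator has to keep the population within capacity. She would also like the agents who remain to be those with the most to gain.

Zhang and Zhu [1] study such systems with Markov preferences, learning-by-doing and irreversible exit. Their central planner (CP, she) steers the population with a posted price that depends only on the exit time, an instrument that Kruse and Strack [2] characterized for a single agent. The prices in [1] are computed from the agents' transition kernels, generally differ across agents, and are designed to support one honest equilibrium. This paper asks how much a single price, common to all agents, can achieve when the CP knows no kernels, receives no reports, and cannot select the equilibrium.

We answer this question for welfare and unit allocations, allowing the price to respond to the head count. The rule is a war of attrition [3] in which the CP secretly adds a random number of *phantom* agents to the count. Under the assumptions set out below, and with $k$ the smallest capacity, we prove the following. Each welfare guarantee holds up to an additive loss of at most two price increments.

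- With irreversible exit and no later entry, every equilibrium loses a fraction $O(\log(2k)/\sqrt k)$ of the first best, for any horizon and any scale of values (Theorem 1).
- Every protocol that observes only exits loses a fraction $1/(16\sqrt k)$ on some instance, even with obedient agents and known distributions (Theorem 2).
- If each agent can be served in at most $s$ separate spells, the relative loss is $\sqrt{s/k}$ times a factor logarithmic in the horizon and the largest capacity (Theorem 3).
- If the CP knows a bound on values and may withhold bills until the end, a second rule permits unrestricted re-entry. For a fixed relative loss, it needs capacity only logarithmic in the total supply and the range of values (Theorem 4).

The dynamic pivot and team mechanisms [4], [5] are exactly efficient in their truthful equilibrium. They collect a report in every period and solve the joint dynamic program of all agents. Bergemann and Bojko [6] remove the common prior by having agents report their kernels too. Csóka et al. [7] make every equilibrium efficient, using direct reports and known kernels. Simple sequential auctions, in contrast, can have very inefficient equilibria even with static values [8], [9].

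The closest positive results are those of Swinkels [10] and Feldman et al. [11], where noise in supply or demand makes all equilibria of large one-shot auctions nearly efficient. Over many periods there is a further obstacle: other agents can detect a deviation from the prices and punish it. Pai, Roth and Ullman [12] show that differentially private signals limit such punishments, with an error that grows with the effective horizon. Hsu et al. [13] drive an ascending auction by private counters, for static values and nonstrategic bidding.

We take from these works the idea of hiding one agent in noise. We also use the dyadic noise of private counters [14], [15], the smoothness and resampling arguments of Syrgkanis and Tardos [16], and, in Theorem 4, exponential congestion prices [17]. The main new step is a one-sided comparison of entire price histories, whose cost under irreversible exit does not grow with the horizon. To our knowledge, no earlier rule without reports has been shown to approach the first best in all equilibria for general evolving private preferences.

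**Information structure.** There are agents $i\in\{1,\dots,n\}$ and periods $t\in\mathbb T=\{1,\dots,T\}$. At most $k_t\ge1$ agents can be served in period $t$. At the start of that period all agents observe a common shock $w_t$, which the CP need not observe. The private uncertainty of agent $i$ (he) is described by a seed $\omega_i$. The seeds are independent of each other and of $w=(w_1,\dots,w_T)$. All these variables take values in standard Borel spaces. During play, an agent learns about the others only through the CP's announcements and his own allocations.

**Learning-by-doing.** Let $a_i\in\{0,1\}^T$ be the *path* recording when agent $i$ is served. In period $t$ he privately observes a preference $x_{i,t}$. It is an arbitrary measurable function of $\omega_i$, the shocks so far and his own past allocations. This covers Markov kernels as in [1], with the seed collecting the innovations. His total value $v_i(a_i)=v_i(a_i;\omega_i,w)$ is nonnegative and integrable for every path. His utility is his value minus his payments. We assume no monotonicity, single crossing or separability over time.

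**Dynamic population.** Paths must lie in a set $\mathcal A\subseteq\{0,1\}^T$ that contains the zero path and is closed under replacing a final segment by zeros. The population is *closed* if $\mathcal A$ consists of the nonincreasing paths, so that exit is final, as in [1]. A *spell* is a maximal run of ones in a path. An agent is *eligible* in period $t$ if his past allocations, followed by a one and then zeros, form a path in $\mathcal A$.

**Conventions.** Let $k=\min_t k_t$ and $\bar k=\max_t k_t$. A superscript $t$ denotes the coordinates up to period $t$. Table I lists the main notation.

*Table I: Summary of Notations*

| Symbol | Meaning |
|---|---|
| $\Delta$ | price increment |
| $\mathbb T^*$ | monitored periods |
| $Z_t$ | number of phantoms in period $t$ |
| $U,\ R,\ W$ | expected total utility, revenue and welfare |
| $\mathrm{OPT}$ | first-best welfare |
| $y_i$ | path that agent $i$ plans when he deviates |

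## II. DECISION-MAKING MODEL

### A. Posted-Price Rule

In a closed population, let $\mathbb T^*$ consist of the periods whose capacity is strictly below all earlier capacities, including period 1. Otherwise let $\mathbb T^*=\mathbb T$.

**Definition 1 (Phantom clock).** The CP fixes $\Delta>0$ and secretly draws nonnegative integers $Z=(Z_t)_{t\in\mathbb T^*}$ from a publicly known law. In each period the eligible agents decide whether to join. If $t\notin\mathbb T^*$, all who join are served. If $t\in\mathbb T^*$, the CP repeatedly counts the number $N$ of agents who have joined and not withdrawn.

- If $N\ge1$ and $N+Z_t>k_t$, she publicly announces a *tick*. Each of the $N$ agents pays $\Delta$ and may then withdraw. She counts again.
- Otherwise she announces the end of the period and serves the $N$ agents.

If the ticks never end, nobody is served from then on.

The capacities are respected under all strategies. In a closed population, an agent pays $\Delta$ times the number of ticks before he leaves. His payment is therefore a function of his exit time, and this function is the same for all agents. Unlike the schedule in [1], it is generated as play unfolds.

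### B. Equilibrium

**Definition 2 (Equilibrium).** A *play* is a random profile of pure strategies, independent of the shocks, the seeds and the CP's randomization. It is an *equilibrium* if no agent raises his expected utility by ignoring his component and using a fixed, possibly randomized, strategy instead.

This is coarse correlated equilibrium. It includes every Bayesian Nash equilibrium, and hence every perfect Bayesian Nash equilibrium (PBNE).

**Proposition 1.** *If the shocks and seeds take finitely many values, every phantom clock has a Bayesian Nash equilibrium. If the population is also closed, it has a PBNE.*

*Proof.* See Appendix A. ∎

Without phantoms, large capacity does not help. Take $T=1$ and $Z_1=0$, with $k$ agents of value $\epsilon$ and $k$ agents of value 1. It is an equilibrium for the first group to join and never withdraw while the second stays out. Welfare is then an $\epsilon$ fraction of the optimum.

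### C. CP's Problem

A *policy* chooses each period's allocation, possibly at random, from all shocks and all agents' preferences observed so far. It must respect $\mathcal A$ and the capacities, but faces no incentive constraints. Its value is $V=\mathbb E\sum_i v_i(a_i)$, and $\mathrm{OPT}$ is the supremum of $V$ over policies.

Welfare $W$ is the agents' expected total value. The CP wants $W$ to be close to $\mathrm{OPT}$ in every equilibrium. An agent can always stay out, so in equilibrium $U\ge0$, $R<\infty$ and $W=U+R$. Hence

$$W\ge (U+\beta R)/\beta\qquad\text{for every }\beta\ge1. \tag{1}$$

We bound the right side by letting each agent try to obtain what a policy would give him.

**Lemma 1.** *Fix a policy with paths $a_i$. Each agent has a random plan $y_i\in\mathcal A$, determined by $w$, $\omega_i$ and his own randomization, such that*

$$\mathbb E[v_i(y_i)\mid w]=\mathbb E[v_i(a_i)\mid w],\qquad \sum_i\Pr(y_{i,t}=1\mid w)\le k_t. \tag{2}$$

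*He can compute $y_{i,t}$ at the start of period $t$ if his past allocations are $y_i^{t-1}$.*

*Proof.* See Appendix B. ∎

## III. CHARACTERIZING THE EQUILIBRIUM WELFARE

An agent who switches to his plan changes the head count. The others may notice this from the ticks and retaliate. To prevent this, we require that his change of path can be mistaken for a change in the phantoms.

**Definition 3 (Masking).** Let $0<\kappa\le1$ and $0<\gamma<1$. For each $t\in\mathbb T^*$, fix a set of *regular* integers in $[0,\gamma k_t)$. The law of $Z$ is $(\kappa,\gamma)$-*masking* if

$$\Pr(Z^t=z+y^t-a^t)\ge\kappa\Pr(Z^t=z) \tag{3}$$

for every $t\in\mathbb T^*$, every $z$ with regular coordinates, and all $y,a\in\mathcal A$ such that $y$ has a one in period $t$ or later. In (3), paths are restricted to monitored periods.

Let $G_t$ be the event that all coordinates of $Z^t$ are regular. Given a play, let $Y_t$ be the number of period-$t$ ticks paid by more than $(1-\gamma)k_t$ agents. Let $X_t^{i,y}$ be the number of period-$t$ ticks when agent $i$ is replaced by a *dummy* who joins exactly in the periods where $y$ equals one and never withdraws.

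**Lemma 2.** *Suppose $Z$ is $(\kappa,\gamma)$-masking. For every play, every $i$, every $t\in\mathbb T^*$, and every $y\in\mathcal A$ with a one in period $t$ or later,*

$$\mathbb E\big[X_t^{i,y}\mathbf 1_{G_t}\mid w\big]\le\mu_t:=\kappa^{-1}\,\mathbb E[Y_t\mid w]. \tag{4}$$

*Proof.* See Appendix C. ∎

Thus, when the phantoms are regular, a deviator's expected price is at most $1/\kappa$ times a price that many agents already pay. When they are irregular he may face an unbounded price. He protects himself by giving up after a suitable number of ticks, which yields the following bound.

**Proposition 2.** *Suppose $Z$ is $(\kappa,\gamma)$-masking. For $t\in\mathbb T^*$, take $\delta_t\ge\Pr(G_t^c)$ and $\eta_t>0$. Put $f=\max_t\delta_t+\sum_t\eta_t$ and $\zeta=\max_t\delta_t/\eta_t$, and assume $f\le1$. Then every equilibrium of the phantom clock satisfies*

$$W\ge\frac{\kappa(1-\gamma)(1-f)}{1+\zeta}\,\mathrm{OPT}-\Delta\sum_{t\in\mathbb T^*}k_t\delta_t. \tag{5}$$

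*Proof.* See Appendix D. ∎

### A. Closed Population

Irreversibility helps in two ways. First, a deviator who is still present has always been present, so (3) only ever asks for additional phantoms. Second, each capacity level is monitored at most once, so the noise can be indexed by capacity instead of time.

For $j\ge0$, let $B_j=\{2^j,\dots,2^{j+1}-1\}$. Its *dyadic intervals* are $B_j$ itself, its two halves, their halves, and so on. To each such interval $D$ attach an independent geometric variable $\xi_D$, and set

$$\Pr(\xi_D\ge m)=e^{-\theta_jm}\ \ (m=0,1,\dots),\qquad \theta_j=14\cdot2^{-j/2},\qquad Z_t=\sum_{D\ni k_t}\xi_D. \tag{6}$$

**Theorem 1.** *In a closed population, every equilibrium of the phantom clock with law (6) satisfies*

$$W\ge\exp\Big(-\frac{100\log_2(2k)}{\sqrt k}\Big)\,\mathrm{OPT}-\Delta.$$

*Proof.* See Appendix E. ∎

Neither the rule nor the bound involves the number of agents, their kernels or the size of their values. The additive loss is one increment in total, however long the horizon. The constant 100 is not optimized. For small $k$, the theorem gives only a tiny, though universal, fraction of the first best.

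To assess the rate, call a procedure for a closed population *exit-only* if the CP observes nothing but who withdraws at which step. She may know the instance, send arbitrary messages over any number of steps, and remove agents. The agents do not communicate, and they obey whatever strategies she prescribes. Every play of the phantom clock is such a procedure.

**Theorem 2.** *For every $k\ge1$ there is a closed two-period instance with smallest capacity $k$ in which every exit-only procedure has*

$$W\le\Big(1-\frac1{16\sqrt k}\Big)\mathrm{OPT}.$$

*Proof.* See Appendix F. ∎

Once exit is the only message, then, unknown distributions, self-interest and adverse equilibrium selection together raise the worst-case relative loss by at most a logarithmic factor.

### B. Relaxation of Irreversible Exit

Suppose agents may choose when to enter and may return, with at most $s\ge1$ spells each. Let $\Lambda=\lceil\log_2(2T\bar k)\rceil$, $\theta=1/\sqrt{sk}$ and $M=\lceil7\Lambda/\theta\rceil$. To each dyadic interval $D$ of $\{1,\dots,2^{\Lambda-1}\}$ attach an independent integer variable $\xi_D$, and set

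$$\Pr(\xi_D=m)\propto e^{-\theta|m|},\qquad Z_t=\Big(M+\sum_{D\ni t}\xi_D\Big)^+. \tag{7}$$

**Theorem 3.** *If every path in $\mathcal A$ has at most $s$ spells, every equilibrium of the phantom clock with law (7) satisfies*

$$W\ge\big(1-20\Lambda\sqrt{s/k}\big)\mathrm{OPT}-\Delta.$$

*Proof.* See Appendix G. ∎

Only spells of service are limited. An eligible agent may join and withdraw in as many periods as he likes.

The dependence on $s$ disappears under two further assumptions. The CP must know a number $H>0$ that almost surely bounds $\sum_i v_i(a_i)$ for every feasible profile of paths. She must also be able to withhold all bills until after period $T$.

**Definition 4 (Deferred toll).** Let $L=\max\{1,\ln(H\sum_tk_t/\Delta)\}$, $u=\sqrt{L/k}$ and $M=\lceil uk\rceil$. The CP secretly draws one number $Z=(M-\xi)^+$, where $\xi$ is geometric with $\Pr(\xi\ge m)=e^{-um}$ for $m=0,1,\dots$. If $N$ eligible agents join in period $t$, each is billed

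$$\varphi_t(N)=H\exp\big(-u\,(k_t-M-N)^+\big).$$

If $N+Z\le k_t$, all are served. Otherwise none is served and the market closes for good.

**Theorem 4.** *Suppose the bound $H$ holds and bills are withheld until the end. For every $\mathcal A$, including $\{0,1\}^T$, every equilibrium of the deferred toll satisfies*

$$W\ge\big(1-5\sqrt{L/k}\big)\mathrm{OPT}-2\Delta.$$

*Proof.* See Appendix H. ∎

Here an agent learns about the others only from his allocations and from the market staying open. When shocks and seeds take finitely many values, the game is finite and has a PBNE [18].

## IV. CONCLUSION

For unit allocations, nonnegative values and conditionally independent private information, one anonymous exit price can hold a closed population within any capacity schedule. At large capacity it preserves nearly all first-best welfare in every equilibrium, at a rate that is optimal up to a logarithm for exit-only procedures. The proofs rely on agents being unable to observe or signal to one another, and they concern welfare rather than the CP's profit. It remains open whether the logarithm in Theorem 1 is necessary, and whether the dependence on $s$ in Theorem 3 is unavoidable when prices are public.

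## APPENDIX

### A. Proof of Proposition 1

Only $\min\{Z_t,k_t\}$ affects play, so nature has finitely many moves. Let $\Gamma_m$ be the game halted at the $m$-th tick, with no further service. It is finite and has perfect recall, so it has a sequential equilibrium $\sigma^m$ [18]. The full game has countably many information sets, each finite. Along a subsequence, strategies and beliefs therefore converge at every information set. Let $\sigma$ be the limit profile. The limit beliefs are consistent, by a diagonal choice of completely mixed approximations.

Let $\bar v$ bound all values. Equilibrium utilities are nonnegative and every tick is paid by someone, so $\sigma^m$ produces at most $n\bar v/\Delta$ ticks in expectation. The probability of more than $q$ ticks is thus $O(1/q)$, uniformly in $m$. The probabilities of histories with at most $q$ ticks converge. Hence expected values converge, and by Fatou's lemma expected payments cannot rise in the limit. Writing $U_i$ and $U_i^m$ for expected utility in the two games, we get $U_i(\sigma)\ge\limsup_m U_i^m(\sigma^m)$.

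Take a deviation $\sigma_i'$, and let $\sigma_i^{[q]}$ follow it but leave for good at the $q$-th tick. The utility of $\sigma_i^{[q]}$ is settled by that tick, so it is continuous in the others' strategies. The equilibrium inequalities of $\Gamma_m$ then give $U_i(\sigma)\ge U_i(\sigma_i^{[q]},\sigma_{-i})$. As $q\to\infty$, the right side tends to $U_i(\sigma_i',\sigma_{-i})$, by bounded convergence for values and monotone convergence for payments. So $\sigma$ is a Bayesian Nash equilibrium.

In a closed population, an agent moves only until he leaves and pays every tick until then. From any of his information sets in $\Gamma_m$, he therefore expects at most $\bar v/\Delta$ further ticks before leaving. The same argument, started at that information set, gives sequential rationality. ∎

### B. Proof of Lemma 1

Agent $i$ privately draws independent copies of the other seeds and of the policy's randomization. He simulates the policy using these copies, the true shocks and his own preferences. Let $y_i$ be the path that the simulation assigns him.

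Each simulated agent's preferences depend only on that agent's seed, the shocks so far and that agent's simulated allocations. The simulation can therefore be run online as long as agent $i$ has received $y_i^{t-1}$. Given $w$, the pair $(\omega_i,y_i)$ has the same law as $(\omega_i,a_i)$ under the policy. Since $\sum_i a_{i,t}\le k_t$, this gives (2). ∎

### C. Proof of Lemma 2

Fix $w$, all seeds and the pure strategy profile, so that only $Z$ is random. Each agent's decisions are then functions of the public history of announcements.

Fix a public history $h$ that ends with a tick in period $t$. At each count along $h$, let $r$ be the number of agents other than $i$ who are present. Let $e\in\{0,1\}$ indicate whether $i$ is present under his original strategy. Both numbers are determined by $h$.

Let $a\in\mathcal A$ record the periods before $t$ in which his original strategy has him served along $h$, with zeros from $t$ on. Withdrawal within a period is final. Hence at every count of a period $t'\le t$,

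$$e\ge a_{t'},\quad\text{with equality at the last count if }t'<t. \tag{8}$$

Suppose a regular vector $z$ of positive probability generates $h$ in the game with the dummy. We claim that $z'=z+y^t-a^t$ generates $h$ in the original game. We proceed count by count. At a count in period $t'$, the totals including phantoms are

$$r+y_{t'}+z_{t'}\ \text{ with the dummy},\qquad r+y_{t'}+z_{t'}+(e-a_{t'})\ \text{ in the original game}.$$

Suppose the dummy's game ticks. Then the first total exceeds $k_{t'}$, and by (8) so does the second. Moreover $r\ge k_{t'}-z_{t'}>(1-\gamma)k_{t'}>0$. So the original game ticks too, with more than $(1-\gamma)k_{t'}$ payers.

Suppose instead that the dummy's game ends the period, so that $t'<t$. The first total is then at most $k_{t'}$. This also holds if nobody is present, because $z_{t'}<k_{t'}$. By (8) the two totals are equal, so the original game ends the period too. This proves the claim.

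The shift $y^t-a^t$ depends on $h$ but not on $z$, so $z\mapsto z'$ is injective. By (3),

$$\kappa\Pr(\text{the dummy's game reaches }h,\ G_t)\le\Pr(\text{the original game reaches }h\text{ and its last tick counts in }Y_t).$$

Summing over all such $h$ gives $\kappa\,\mathbb E_Z[X_t^{i,y}\mathbf 1_{G_t}]\le\mathbb E_Z[Y_t]$. Averaging over seeds and strategies gives (4). ∎

### D. Proof of Proposition 2

Fix an equilibrium and a policy of value $V$, with the plans of Lemma 1. By the definition of $Y_t$,

$$R\ge\Delta\,\kappa(1-\gamma)\sum_{t\in\mathbb T^*}k_t\,\mathbb E\mu_t. \tag{9}$$

In particular, $\mu_t$ is finite almost surely. Play through period $t$ depends on $w$ only through $w^t$, and $w$ is independent of all other primitives. So $\mu_t$ is a function of $w^t$, which every agent observes.

Consider the following deviation. Agent $i$ joins and stays exactly when his plan prescribes. As soon as the number of ticks in a monitored period $t$ exceeds $\mu_t/\eta_t$, he gives up: he withdraws if present and never joins again.

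Condition on $w$, $\omega_i$ and his own randomization. This fixes $y=y_i$ and $v_i(y)$. It leaves unchanged the joint law of $Z$ and the others' seeds and strategies. Until he gives up, the game coincides with the dummy's game.

He receives $y$ unless $X_t^{i,y}>\mu_t/\eta_t$ in some monitored period up to his last planned service. By (4) and Markov's inequality,

$$\Pr\big(G_t,\ X_t^{i,y}>\mu_t/\eta_t\big)\le\eta_t$$

for each such period, including when $\mu_t=0$. The events $G_t$ are nested, so he fails with probability at most $f$. Since values are nonnegative, his expected value is at least $(1-f)v_i(y)$.

He pays in period $t$ only if $y_t=1$, and then for at most $\min\{X_t^{i,y},\,\mu_t/\eta_t+1\}$ ticks. Use the first bound on $G_t$ and the second on its complement. His expected payment in that period is then at most

$$\Delta\big[\mu_t+\delta_t(\mu_t/\eta_t+1)\big]\le\Delta\big[(1+\zeta)\mu_t+\delta_t\big].$$

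No agent gains from this deviation. Summing over agents and using (2),

$$U\ge(1-f)V-\Delta(1+\zeta)\sum_{t\in\mathbb T^*}k_t\,\mathbb E\mu_t-\Delta\sum_{t\in\mathbb T^*}k_t\delta_t.$$

Let $\beta=(1+\zeta)/(\kappa(1-\gamma))\ge1$. By (9), $U+\beta R\ge(1-f)V-\Delta\sum_{t\in\mathbb T^*}k_t\delta_t$. Apply (1) and take the supremum over policies. ∎

### E. Proof of Theorem 1

Let $J=\lfloor\log_2k\rfloor$, $g_j=(j+1)2^{-j/2}$ and $g=\max_{j\ge J}g_j$. The sequence $g_j$ peaks at $g_2=3/2$ and then decreases. For $k\ge4$ we have $g=g_J\le\sqrt2\log_2(2k)/\sqrt k$. Checking $k=1,2,3$ directly, we obtain for all $k$

$$2^{-J/2}\le g\le\frac32,\qquad g\le\frac32\cdot\frac{\log_2(2k)}{\sqrt k}. \tag{10}$$

Take $\gamma=g/2\le3/4$, and call every integer in $[0,\gamma k_t)$ regular.

*1) Masking.* Let $t,y,a$ be as in Definition 3. Then $y^t$ consists of ones and $a$ is nonincreasing. If $y^t=a^t$, inequality (3) is trivial. Otherwise, let $m\in B_j$ be the capacity in the first monitored period where $a$ vanishes. Monitored capacities decrease strictly. So $y^t-a^t$ indicates the monitored periods up to $t$ whose capacity lies in $\{2^J,\dots,m\}$.

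This set is the disjoint union of $B_J,\dots,B_{j-1}$ and at most $j+1$ dyadic intervals of $B_j$. Raise $\xi_D$ by one for each of these intervals. This maps $\{Z^t=z\}$ injectively into $\{Z^t=z+y^t-a^t\}$. It lowers the logarithm of each point's probability by at most

$$\sum_{l\ge J}\theta_l+(j+1)\theta_j=14\Big(\frac{2^{-J/2}}{1-2^{-1/2}}+g_j\Big)\le62g.$$

So (3) holds with $\kappa=e^{-62g}$.

*2) Tails.* If $k_t\in B_j$, then $Z_t$ is a sum of $j+1$ independent variables, each with $\mathbb Ee^{\theta_j\xi_D/2}=1+e^{-\theta_j/2}\le2$. Also $\gamma k_t\ge(j+1)2^{j/2}/2$. Markov's inequality gives

$$\Pr(Z_t\ge\gamma k_t)\le(2e^{-3.5})^{j+1}\le16^{-(j+1)}.$$

The block $B_l$ contains at most $2^l$ monitored capacities, and earlier monitored capacities exceed $k_t$. Hence

$$\Pr(G_t^c)\le\sum_{l\ge j}2^l16^{-(l+1)}\le8^{-(j+1)}=:\delta_t.$$

*3) Conclusion.* Take $\eta_t=4^{-(j+1)}$ when $k_t\in B_j$. Then

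$$f\le8^{-(J+1)}+\sum_{j\ge J}2^j4^{-(j+1)}\le\tfrac58\,2^{-J},\qquad\zeta\le2^{-(J+1)},$$

$$\sum_{t\in\mathbb T^*}k_t\delta_t\le\sum_{j\ge0}2^j\,2^{j+1}\,8^{-(j+1)}=\tfrac12.$$

Since $1-x\ge e^{-2x}$ on $[0,3/4]$, the coefficient of $\mathrm{OPT}$ in (5) is at least

$$\exp(-62g-2\gamma-2f-\zeta)\ge e^{-65g}.$$

The theorem follows from (10). ∎

### F. Proof of Theorem 2

Take $k_1=2k$ and $k_2=k$, with three groups of $k$ agents. Their values for being served in zero, one and two periods are:

- *uncertain* agents: $(0,\,2,\,2+2b_i)$, where the $b_i$ are independent fair bits, known privately from the start;
- *long* agents: $(0,0,2)$;
- *short* agents: $(0,1,1)$.

Let $S=\sum_ib_i$. A policy can serve all uncertain agents, $k-S$ long agents and $S$ short agents in period 1. It then keeps those long agents and the uncertain agents with $b_i=1$. This yields $4k+S$, so $\mathrm{OPT}\ge9k/2$.

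*1) Loss of an allocation.* Let $E$ be the number of uncertain agents not served in period 1. Call an agent *keen* if he is served in period 1 and is either long, or uncertain with $b_i=1$. Let $K$ be the number of keen agents.

Charge a notional price of 1 per period served. Total value equals total surplus plus the number of units used, which is at most $3k$. The largest possible surplus is $1+b_i$ for an uncertain agent and 0 for the others. Relative to the resulting bound $4k+S$, each of the following loses at least 1:

- an uncertain agent not served in period 1;
- a keen agent not served in period 2;
- a period-2 unit that is unused or goes to an agent who is not keen.

Total value is therefore at most $4k+S-E-|K-k|$. In particular, $\mathrm{OPT}=9k/2$.

*2) What exits reveal.* By conditioning on all randomization, we may assume that the procedure is deterministic. Consider its transcript up to the period-1 allocation. Each agent acts on his own bit and the messages he receives, so the bit vectors producing a given transcript form a product set.

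Call an uncertain agent *hidden* if he is served in period 1 and both values of his bit are compatible with the transcript. Suppose an uncertain agent is served but not hidden. Flipping his bit then changes the transcript, and the first difference must be his own withdrawal. So he is unserved under the flipped vector. Flipping preserves probabilities, so he is served but not hidden with probability at most that of being unserved. The number $F$ of hidden agents thus satisfies $\mathbb EF\ge k-2\,\mathbb EE$.

Given the transcript, $K$ is a constant plus $Q/2$, where $Q$ is a sum of $F$ independent fair signs. The second and fourth moments of $Q$ are $F$ and at most $3F^2$. Hölder's inequality therefore bounds the conditional mean of $|Q|$ below by $\sqrt{F/3}$. Since $Q$ is symmetric and $F\le k$,

$$\mathbb E\big[\,|K-k|\ \big|\ \text{transcript}\big]\ge\tfrac12\sqrt{F/3}\ge\frac F{2\sqrt{3k}}.$$

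The expected loss is consequently at least

$$\mathbb EE+\frac{k-2\,\mathbb EE}{2\sqrt{3k}}\ge\frac{\sqrt k}{2\sqrt3}=\frac{\mathrm{OPT}}{9\sqrt{3k}}\ge\frac{\mathrm{OPT}}{16\sqrt k}.$$

∎

### G. Proof of Theorem 3

Let $u=\Lambda\sqrt{s/k}$. Since $W\ge0$, we may assume $20u<1$. Call $1,\dots,2M-1$ regular. As $2M-1<15\Lambda\sqrt{sk}$, we may take $\gamma=15u$.

Each spell is a disjoint union of at most $2\Lambda$ dyadic intervals. So $y-a$ is a signed sum of at most $4s\Lambda$ indicators of dyadic intervals. Translating the variables $\xi_D$ accordingly multiplies each point's probability by at least $e^{-4s\Lambda\theta}=e^{-4u}$. A regular coordinate is at least 1 and moves by at most 1, so the positive part in (7) has no effect. Thus (3) holds with $\kappa=e^{-4u}$.

With $c=e^{-\theta/2}$, we have $\mathbb Ee^{\pm\theta\xi_D/2}=(1+c)^2/(1+c+c^2)\le4/3$. Each period lies in $\Lambda$ dyadic intervals, and $2T\le2^\Lambda$. Markov's inequality and a union bound give

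$$\Pr(G_t^c)\le2T(4/3)^\Lambda e^{-3.5\Lambda}\le8^{-\Lambda}=:\delta_t.$$

Take $\eta_t=4^{-\Lambda}$. Then $f$ and $\zeta$ are both at most $2^{-\Lambda}\le1/(2k)\le u/2$, and $\sum_tk_t\delta_t\le1$. The coefficient in (5) is at least $1-4u-15u-u/2-u/2=1-20u$. ∎

### H. Proof of Theorem 4

We may assume $5u<1$. Then $1/k\le u^2\le u/5$, and $\gamma:=2M/k\le2.4u$. Put $\delta=e^{-uM}$. Since $uM\ge L$, we have $\delta H\sum_tk_t\le\Delta$. For $0\le m\le M$, we have $\Pr(Z\le m)=e^{-u(M-m)}$. Hence

$$\Pr(Z\le m+1)\le e^u\Pr(Z\le m)+\delta\qquad\text{for all }m\in\mathbb Z\cup\{\infty\}. \tag{11}$$

*1) Revenue.* Fix an equilibrium. In the *free run*, agents use their equilibrium strategies, everyone who joins is served, and the market never closes. Its head counts $N_t$ are independent of $Z$. Let $m_t=\min_{t'<t}(k_{t'}-N_{t'})$, with $m_1=\infty$. The actual game reaches period $t$ exactly when $Z\le m_t$, and its head count is then $N_t$. Define

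$$p_t=\mathbb E\big[\varphi_t(N_t)\mathbf 1_{\{Z\le m_t\}}\mid w\big].$$

If $N\le k_t-2M$, then $\varphi_t(N)\le\delta H$. Otherwise $N\ge(1-\gamma)k_t$. Therefore

$$\sum_tk_t\,\mathbb Ep_t\le\frac R{1-\gamma}+\Delta. \tag{12}$$

Let $F$ be the event that $N_t\ge k_t-M$ for some $t$. Since $Z\le M$, the actual game reaches the first such period, and it collects at least $(k-M)H$ there. Hence

$$H\Pr(F)\le\frac R{k-M}. \tag{13}$$

*2) Deviation.* Fix a policy of value $V$, and let agent $i$ follow his plan $y_i$. Couple this game with a free run in which the others keep their seeds and strategies, while agent $i$ uses his equilibrium strategy with a fresh independent seed. Given $w$, this free run and $Z$ are independent of $y_i$ and $v_i(y_i)$.

While the market is open, every other agent observes the same things in both runs, because he is served whenever he joins and sees no bills. The two head counts therefore differ by at most one. This has two consequences.

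First, outside $F$ the market never closes, and agent $i$ receives $y_i$. By (2), $\sum_i\mathbb E[v_i(y_i)\mid w]\le H$. The deviators' expected values thus sum to at least $V-H\Pr(F)$.

Second, period $t$ is reached only if $Z\le m_t+1$, and the bill is then at most $\min\{H,e^u\varphi_t(N_t)\}$. By (11), his expected period-$t$ bill, given $w$ and $y_{i,t}=1$, is at most $e^{2u}p_t+\delta H$.

*3) Conclusion.* Sum over agents and use (2), (12) and (13). This gives

$$U+\beta R\ge V-(1+e^{2u})\Delta,\qquad \beta=\frac{e^{2u}}{1-\gamma}+\frac1{k-M}.$$

Here $e^{2u}\le\beta\le(e^{2u}+1/k)/(1-\gamma)\le e^{2.2u}/(1-2.4u)$. By (1), $W\ge(1-5u)V-2\Delta$. Take the supremum over policies. ∎
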